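\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\bbR{\mathbb{R}}
\def\bbZ{\mathbb{Z}}
\def\bbS{\mathbb{S}}
\def\bbB{\mathbb{B}}
\def\cD{\mathcal{D}}
\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}
\def\err{\mathrm{err}}
\def\res{\mathrm{res}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Bounds for Empty Tubes and Graph Distances,\\ with an Application to the Worst-Case Error of Isomap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Isomap embeds a sample from a manifold by applying classical scaling to the shortest-path distances in the $r$-ball graph. When the manifold is isometric to a convex domain in $\bbR^d$ and the sample has covering radius $a$, the best available error bound is of order $r^2+(a/r)^2$, which is $a$ after tuning $r$. We ask which samples are the worst for Isomap, and how bad they are. Over all samples that do not clump, we determine the worst-case error up to a constant factor. After tuning, it is $a^{6/5}\log^{1/5}(1/a)$ for $d=2$, $a^{6/5}\log^{2/5}(1/a)$ for $d=3$, and $a^{2d/(2d-1)}$ for $d\ge4$. When $d\ge3$, the regular grid is a worst sample. The proof rests on a new bound for the probability that a random thin tube misses an arbitrary point set of given covering radius.
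\end{abstract}

\section{Introduction}
Isomap \cite{TSL} is one of the standard methods for manifold learning. It joins the sample points that are within distance $r$ of each other, computes the shortest-path distances in the resulting graph, and passes their squares to classical scaling. It is designed for manifolds that are isometric to a convex subset of $\bbR^d$.

Its analysis began with Bernstein et al.~\cite{BSLT}, who showed that the graph distances have relative error $O(r^2+a/r)$, where $a$ is the covering radius of the sample. Bounds of the same type appear in \cite{AL} and, for motion planning, in \cite{JIP}. Arias-Castro, Javanmard and Pelletier \cite{AJP} used the Pythagorean theorem to replace $a/r$ with $(a/r)^2$. Through their perturbation bound for classical scaling, they deduced that the root-mean-square error of Isomap is $O(r^2+(a/r)^2)$, which is $O(a)$ for $r\asymp\sqrt a$. They expressed the belief that this bound is sharp. Arias-Castro and Chau \cite{AC} later obtained the rate $a^2$ with a different method, based on a mesh, and showed it to be minimax. For Isomap itself, on a sample that is not assumed random, we know of no improvement on \cite{AJP} and of no matching lower bound.

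The term $(a/r)^2$ cannot be improved for individual distances. This is the order of the largest relative error on a planar grid, a quantity studied in image processing and path planning \cite{HHT,KRHB}. Classical scaling, however, averages over pairs of points, and on a grid only a few directions are that bad. This leads to our question. \emph{Can a well-spread sample be bad in most directions at once? If not, which samples are the worst for Isomap?}

We show that it cannot, and we find the exact order of the worst-case error. With $u=a/r$, define
\begin{equation}\label{psi}
\psi(u)=\begin{cases}u^3,&d=2,\\ u^3\log(1/u),&d=3,\\ u^{2d/(d-1)},&d\ge4,\end{cases}
\qquad\quad
\psi^*(u)=\begin{cases}u^3\sqrt{\log(1/u)},&d=2,\\ \psi(u),&d\ge3.\end{cases}
\end{equation}
Our main result (Theorem~\ref{thm:isomap}) is that, over samples with a bounded density at scale $a$, the worst-case error of Isomap is of order $r^2+\psi^*(a/r)$. The bound of \cite{AJP} is attained if the sample is allowed to pile up at a few locations (Remark~\ref{rem:clump}). Otherwise, after tuning, it is off by a power of $a$ in every dimension.

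In Section~\ref{sec:tubes} we bound the proportion of thin tubes that miss a given point set. This extends to arbitrary sets an estimate of Bourgain, Golse and Wennberg \cite{BGW} for the integer lattice. In Section~\ref{sec:graph} we deduce averaged bounds for graph distances, using an $L^2$ argument in the style of C\'ordoba's work on the Kakeya maximal function \cite{Cor}. In Section~\ref{sec:cs} we identify the average that governs the error of classical scaling. These results are applied to Isomap in Section~\ref{sec:isomap}, and their scope is discussed in Section~\ref{sec:discussion}. The longer proofs are in Section~\ref{sec:proofs}.

\section{A bound for empty tubes}\label{sec:tubes}
Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, $B(z,t)$ is a closed ball, and $\bbB=B(0,1)$. The unit sphere $\bbS$ of $\bbR^d$ carries the uniform probability measure $d\theta$. A cap of radius $s\in(0,2]$ is a set $\{\theta\in\bbS:|\theta-\theta_0|\le s\}$ with $\theta_0\in\bbS$. Given $L,\sigma>0$, define the tube
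\[
T(z,\theta)=\{z+t\theta+v:\ |t|\le L,\ |v|\le\sigma\}.
\]

\begin{thm}\label{thm:tubes}
Let $0<\sigma\le a\le L$, and let $\cP\subset\bbR^d$ be a Borel set that meets every ball of radius $a$. Let $z$ be uniform in some ball of radius $L$, and let $\theta$ be independent of $z$. If $\theta$ is uniform on $\bbS$, then
\begin{equation}\label{tube1}
\mathbb P\big(T(z,\theta)\cap\cP=\emptyset\big)\le C\,\frac{a^d}{L\sigma^{d-1}}.
\end{equation}
If $d\ge3$ and $\theta$ is uniform on a cap of radius $s$, then
\begin{equation}\label{tube2}
\mathbb P\big(T(z,\theta)\cap\cP=\emptyset\big)\le C\,\frac{a^d}{L\sigma^{d-1}}\Big(1+\frac{\sigma}{as}\Big).
\end{equation}
The constant $C$ depends only on $d$.
\end{thm}

The proof is in Section~\ref{sec:proof-tubes}. For a cubic lattice, \eqref{tube1} is the tail bound for the free path length in the periodic Lorentz gas. It was proved in \cite{BGW} with Fourier series, and its order is known to be correct \cite{GW,MS}. Thus, up to a constant, no set with the same covering radius has a heavier tail than the lattice. Our proof is also a second-moment computation, but a cancellation between pairs of cells takes the place of periodicity.

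\section{A perturbation bound for graph distances}\label{sec:graph}
We work in the setting of \cite[Sec.~5.1]{AJP}, normalized as follows. Let $\cD\subset\bbR^d$ be compact and convex, with $B(0,\kappa)\subset\cD\subset\bbB$. Let $\cM\subset\bbR^D$ have reach at least $\tau$, and let $\varphi:\cD\to\cM$ be an isometry for the intrinsic metric of $\cM$. The data points are $x_i=\varphi(y_i)$, $i\in[n]$, and their geodesic distances are $g_{ij}=|y_i-y_j|$. The graph has an edge of length $|x_i-x_j|$ whenever $|x_i-x_j|\le r$, and its shortest-path distances are denoted by $\gamma_{ij}$. We make two assumptions on the sample:
\begin{align}
&\text{every point of $\cD$ is within distance $a$ of some $y_i$;}\label{cover}\\
&\#\{i:y_i\in B(y,a)\}\le Kna^d\quad\text{for every }y\in\bbR^d.\label{clump}
\end{align}
The first is the assumption made in \cite{AJP}. It forces $na^d\ge\kappa^d$. The second rules out clumping. For example, every maximal $a$-separated subset of $\cD$ satisfies both, with $K=(3/\kappa)^d$.

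From now on, $c$ and $C$ are positive constants that depend only on $(d,\kappa,\tau,K)$ and may change from line to line. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants. We set
\[
u=a/r,\qquad \xi=r^2+u^2,
\]
and we assume that $r\le c_*$ and $u\le c_*$, where $c_*>0$ is a sufficiently small constant of the same kind.

We will use the following known bounds. Under \eqref{cover}, there are universal constants $c_0,c_1$ such that, if $r<\tau$ and $c_1u^2\le1$,
\begin{equation}\label{known}
\big(1-c_0(r/\tau)^2\big)g_{ij}\le\gamma_{ij}\le(1+c_1u^2)\,g_{ij},\qquad\forall i,j\in[n].
\end{equation}
The lower bound is from \cite{BSLT,AL}, and the upper bound is \cite[Prop.~1]{AJP}. On average, the upper bound can be improved.

\begin{thm}\label{thm:graph}
Assume \eqref{cover} and \eqref{clump}, and set $\bar e_i=\frac1n\sum_j(\gamma_{ij}-g_{ij})_+$. Then
\begin{align}
\frac1n\sum_i\bar e_i&\lesssim\psi(u)+u^2r,\label{graph1}\\
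\Big(\frac1n\sum_i\bar e_i^{\,2}\Big)^{1/2}&\lesssim\psi^*(u)+r^2.\label{graph2}
\end{align}
\end{thm}

The proof is in Section~\ref{sec:proof-graph}. The three cases in \eqref{psi} arise as follows. A path that is forced to deviate from its direction by an angle $\delta$ is lengthened by a fraction of order $\delta^2$. By Theorem~\ref{thm:tubes}, this happens with probability $O(u^d\delta^{1-d})$. The product $u^d\delta^{3-d}$ is summed over dyadic $\delta$ between $u^{d/(d-1)}$ and $u$. The largest angles dominate when $d=2$, the smallest dominate when $d\ge4$, and all contribute equally when $d=3$.

\section{A two-sided perturbation bound for classical scaling}\label{sec:cs}
Let $H$ be the $n\times n$ centering matrix. Given a symmetric matrix $\Lambda$ of dissimilarities, classical scaling returns the rows $z_1,\dots,z_n$ of a matrix $Z\in\bbR^{n\times d}$. The columns of $Z$ are the top $d$ unit eigenvectors of $-\frac12H\Lambda H$, each multiplied by the square root of the positive part of its eigenvalue.

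Consider points $y_1,\dots,y_n\in\bbR^d$ with mean $\bar y$. As in \cite{AJP}, their radius $\rho$ and half-width $\omega$ are their largest and smallest standard deviations along a direction, and the error is
\[
\err=\min_{Q\in\cO}\Big(\frac1n\sum_i|z_i-Q(y_i-\bar y)|^2\Big)^{1/2},
\]
where $\cO$ is the orthogonal group. Write $\Lambda_{ij}=|y_i-y_j|^2+E_{ij}$, and define
\begin{equation}\label{res}
F_i=\frac1n\sum_jE_{ij}(y_j-\bar y),\qquad \bar F=\frac1n\sum_iF_i,\qquad
\res=\Big(\frac1n\sum_i|F_i-\bar F|^2\Big)^{1/2}.
\end{equation}

\begin{thm}\label{thm:cs}
If $\omega>0$ and $n^{-2}\sum_{i,j}E_{ij}^2\le\omega^4/9$, then
\[
\frac{\res}{6\rho^2}\le\err\le\frac{4\,\res}{\omega^2}.
\]
\end{thm}

The proof is in Section~\ref{sec:proof-cs}. It combines the procrustes bound of \cite{AJP} with a standard residual argument in the manner of Davis and Kahan \cite{DK}; see \cite{Sib} for the infinitesimal theory. The bound in \cite{AJP} is in terms of the root mean square of the $E_{ij}$. Here the average over $j$ is taken before squaring, which matters when the large errors are rare.

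\section{Application to manifold learning}\label{sec:isomap}
Isomap is classical scaling with $\Lambda_{ij}=\gamma_{ij}^2$, so that $E_{ij}=\gamma_{ij}^2-g_{ij}^2$. Fix $d\ge2$, $D\ge d+1$, $\kappa\in(0,1]$, $\tau>0$, and $K\ge K_0$, where $K_0$ is large enough depending on $d$. Let $\mathsf W(a,r)$ be the supremum of the error of Isomap with radius $r$, over all $\cD$ and $\varphi$ as in Section~\ref{sec:graph} and all samples satisfying \eqref{cover} and \eqref{clump}.

\begin{thm}\label{thm:isomap}
For $a/c_*\le r\le c_*$,
\[
\mathsf W(a,r)\asymp r^2+\psi^*(a/r).
\]
An error $\gtrsim r^2+\psi(a/r)$ is attained by a cubic grid in the unit ball, either left flat or bent onto a cylinder. In particular, the grid is a worst sample, up to a constant factor, when $d\ge3$.
\end{thm}

\begin{proof}[Proof of the upper bound]
For $t\ge a$, the part of $\bbB$ within distance $t$ of a hyperplane is covered by $O(ta^{-d})$ balls of radius $a$. By \eqref{clump}, it holds a fraction $O(t)$ of the sample. Taking $t$ to be a small constant gives $1\lesssim\omega\le\rho\le1$. By \eqref{known}, $|E_{ij}|\lesssim\xi$. Hence Theorem~\ref{thm:cs} applies, and
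\begin{equation}\label{err-res}
\err\asymp\res.
\end{equation}
By \eqref{known} again, $|E_{ij}|\lesssim(\gamma_{ij}-g_{ij})_++r^2$, so that $|F_i|\lesssim\bar e_i+r^2$. We conclude with \eqref{graph2}.
\end{proof}

The lower bounds are proved in Section~\ref{sec:proof-lower}. Balancing the two terms gives the following.

\begin{cor}
As $a\to0$,
\[
\inf_{a/c_*\le r\le c_*}\mathsf W(a,r)\asymp
\begin{cases}
a^{6/5}\log^{1/5}(1/a),&d=2,\\
a^{6/5}\log^{2/5}(1/a),&d=3,\\
a^{2d/(2d-1)},&d\ge4.
\end{cases}
\]
This order is achieved by taking $r^2$ equal to the right-hand side.
\end{cor}

\begin{rem}\label{rem:clump}
Without \eqref{clump}, the worst-case error is of order $r^2+u^2$. The upper bound is that of \cite{AJP}, and the lower bound $r^2$ follows from Theorem~\ref{thm:isomap}. To obtain $u^2$, take the flat grid of Section~\ref{sec:proof-lower}. Choose $d+1$ of its points that form a simplex of half-width $\gtrsim1$, with one edge whose direction is in the set $S_m$ of \eqref{slab} for $m=(1,0,\dots,0)$. For that edge $E_{ij}\gtrsim u^2$. Now repeat each vertex $k$ times, which changes no graph distance. For large $k$, Theorem~\ref{thm:cs} applies, and $\res$ tends to its value for the simplex alone. The centered coordinates of a simplex span the range of $H$, so this value is $\gtrsim\|HEH\|\ge\max_{i,j}|E_{ij}|\gtrsim u^2$. Here $\|\cdot\|$ is the operator norm, and the middle inequality holds because $E$ has zero diagonal.
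\end{rem}

\section{Discussion}\label{sec:discussion}
\subsection{Optimality considerations}
The best radius is smaller than the choice $r\asymp\sqrt a$ of \cite{AJP}. With that choice the curvature term $r^2\asymp a$ dominates, which is consistent with the experiments reported there. On the other hand, no radius in the range considered brings Isomap to the rate $a^2$ of \cite{AC}.

As in both of those papers, the error is measured up to a rigid motion. Our lower bound for the grid detects a dilation, so it does not settle the rate when the output may also be rescaled.

\subsection{Landmarks}
The average over $i$ in \eqref{graph2} cannot be replaced with a maximum. The planar sample of Lemma~\ref{lem:plane} contains points, at distance of order $u$ from the origin, whose graph distances to a constant fraction of the sample are too long by $cu^2$. Our bounds therefore do not carry over to Landmark Isomap \cite{ST} with a few arbitrary landmarks.

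\section{Proofs}\label{sec:proofs}
We write $|x\wedge y|$ for the area of the parallelogram spanned by $x$ and $y$. In the plane, $x\wedge y$ is their determinant.

\subsection{Proof of Theorem~\ref{thm:tubes}}\label{sec:proof-tubes}
The sphere is covered by a bounded number of caps of radius $1/2$. It therefore suffices to prove \eqref{tube2} when $d\ge3$ and $s\le1/2$, and when $d=2$ and $s=1/2$. Choose coordinates in which the ball is centered at the origin and the cap at $(0,\dots,0,1)$, and rescale so that $a=1/2$. Then $\sigma\le1/2\le L$, and each cube $Q_k=k+[-\frac12,\frac12]^d$, $k\in\bbZ^d$, contains a point $p_k\in\cP$. Let $\nu_k$ be the unit mass at $p_k$ minus the Lebesgue measure on $Q_k$.

Fix smooth even probability densities $\beta,\chi$ on $\bbR^{d-1}$ and $\mu$ on $\bbR$, supported in $B(0,1)$, $B(0,3)$ and $[-\frac12,\frac12]$ respectively, with $\chi>0$ on $B(0,2)$. A subscript denotes a mass-preserving dilation, as in $\chi_s=s^{1-d}\chi(\cdot/s)$. A direction $\theta$ in the cap is proportional to $(m,1)$ with $|m|\le2s\le1$, and the density of $m$ is at most $C\chi_s$. Writing $x=(x',x_d)$, set
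\[
f_m(x)=\beta_\sigma(x'-x_dm)\,\mu_L(x_d).
\]
This is a probability density, and it is supported in $T(0,\theta)$ when $|m|\le1$.

Let $I$ index the $O(L^d)$ cubes that meet $B(0,3L)$, and set $G_m(z)=\sum_{k\in I}\int f_m(x-z)\,d\nu_k(x)$. If $|z|\le L$ and $T(z,\theta)$ misses $\cP$, then $G_m(z)=-1$. The probability to be bounded is thus at most a constant times
\begin{equation}\label{second}
L^{-d}\int\chi_s(m)\int_{\bbR^d}G_m(z)^2\,dz\,dm
=L^{-d}\sum_{k,l\in I}\iint W(x-y)\,d\nu_k(x)\,d\nu_l(y),
\end{equation}
where, with $\tilde\beta=\beta*\beta$ and $\tilde\mu=\mu*\mu$,
\[
W(v)=\tilde\mu_L(v_d)\int\tilde\beta_\sigma(v'-v_dm)\chi_s(m)\,dm.
\]
For $v_d\ne0$ we have $W(v)=\tilde\mu_L(v_d)\,(\tilde\beta_\sigma*\chi_{s|v_d|})(v')$. The function $W$ vanishes unless $|v_d|\le L$ and $|v'|\le1+3s|v_d|$, and it satisfies
\begin{equation}\label{W}
0\le W(v)\lesssim L^{-1}\max(\sigma,s|v_d|)^{1-d},\qquad
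\|\nabla^2W(v)\|\lesssim L^{-1}(s|v_d|)^{-d-1}.
\end{equation}
For the second bound, let the derivatives fall on $\chi_{s|v_d|}$ and $\tilde\mu_L$. A derivative in $v'$ costs a factor $C/(s|v_d|)$, and a derivative in $v_d$ costs at most $C/|v_d|$.

Fix $k$, and group the indices $l$ in \eqref{second} according to $j=|k_d-l_d|$. For each $j$, only $O((1+sj)^{d-1})$ of them contribute. By the first bound in \eqref{W}, the terms with $j\le2/s$ add up to at most
\[
CL^{-1}\sum_{0\le j\le2/s}\max(\sigma,s(j-1))^{1-d}\lesssim L^{-1}\sigma^{1-d}(1+\sigma/s).
\]
Here we compared the sum with an integral when $d\ge3$; when $d=2$ and $s=1/2$ there are only five terms.

For $j>2/s$ we use the fact that $\nu_k$ and $\nu_l$ have total mass zero. It allows us to replace $W(x-y)$ with
\[
W(x-y)-W(k-y)-W(x-l)+W(k-l),
\]
which is $O(L^{-1}(sj)^{-d-1})$ on $Q_k\times Q_l$ by the second bound in \eqref{W}. These terms add up to at most
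\[
CL^{-1}\sum_{j>2/s}(sj)^{-2}\lesssim(Ls)^{-1}\le L^{-1}\sigma^{2-d}/s.
\]
Summing over the $O(L^d)$ values of $k$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:graph}}\label{sec:proof-graph}
Let $\cP=\{y_1,\dots,y_n\}\cup(\bbR^d\setminus\cD)$, which meets every ball of radius $a$. Set $L=r/32$ and
\[
w(z,\theta)=\dist\big(\cP,\ z+[-L,L]\theta\big)\le a,\qquad
\Phi(p)=\frac1{r^2}\int_{\bbS}\int_0^2w(p+t\theta,\theta)^2\,dt\,d\theta.
\]
In this subsection, $\|\cdot\|_k$ is the norm of $L^k(\bbB)$.

\begin{lem}\label{lem:path}
For $k\in\{1,2\}$, we have $\big(\frac1n\sum_i\bar e_i^{\,k}\big)^{1/k}\lesssim u^2r+\|\Phi\|_k$.
\end{lem}

\begin{proof}
Let $C_0=8/\kappa$. We may assume that $C_0a\le r/32$. Suppose that $p$ and $q$ are within distance $C_0a$ of $y_i$ and $y_j$ respectively, and that $B(p,2a)$ and $B(q,2a)$ lie in $\cD$. Write $q-p=\ell\theta$ with $\theta\in\bbS$ and $\ell\ge0$. We claim that
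\begin{equation}\label{path}
\gamma_{ij}-g_{ij}\lesssim\frac{a^2}r+\frac1{r^2}\int_0^\ell w(p+t\theta,\theta)^2\,dt.
\end{equation}
The argument refines that of \cite[Prop.~1]{AJP}.

Since $\varphi$ is 1-Lipschitz, $\gamma_{ij}\le g_{ij}$ when $g_{ij}\le r$. Otherwise $\ell\ge r/2$, and $m=\lceil2\ell/r\rceil$ satisfies $r/4\le\ell/m\le r/2$. For $0<l<m$, let $w_l$ be the minimum of $w(p+t\theta,\theta)$ over $|t-l\ell/m|\le L$. These intervals are disjoint, so
\[
\sum_{0<l<m}w_l^2\le\frac1{2L}\int_0^\ell w(p+t\theta,\theta)^2\,dt.
\]
The segment defining $w_l$ lies in $[p,q]$. By convexity it is at distance at least $2a$ from the complement of $\cD$, so the distance $w_l$ is attained at a sample point $v_l$. Put $v_0=y_i$, $v_m=y_j$, and $w_0=w_m=C_0a$.

Each $\langle v_l-p,\theta\rangle$ is within $2L+C_0a$ of $l\ell/m$. Hence the component of $v_{l+1}-v_l$ along $\theta$ lies in $[r/16,11r/16]$, while its orthogonal component has length at most $w_l+w_{l+1}\le r/16$. Consecutive points are therefore neighbors in the graph, and
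\[
|v_{l+1}-v_l|\le\langle v_{l+1}-v_l,\theta\rangle+8(w_l+w_{l+1})^2/r.
\]
The inner products sum to $\langle y_j-y_i,\theta\rangle\le g_{ij}$, which proves \eqref{path}.

We now randomize the endpoints. Let $\lambda=4a/\kappa$ and $p_i=(1-\lambda)y_i+\lambda X$, where $X$ is uniform in $B(0,\kappa/2)$. Then $|p_i-y_i|\le C_0a$, and $B(p_i,2a)\subset\cD$ by convexity. The point $p_i$ is uniform in a ball of radius $2a$. So if $i$ is also drawn uniformly from $[n]$, then by \eqref{clump} the law of $p_i$ has a density bounded by $C$. Averaging \eqref{path} over $q=p_j$ and using polar coordinates about $p$, we get $\bar e_i\lesssim u^2r+\Phi(p)$ for every possible value $p$ of $p_i$. It remains to take the $k$th power and average over $i$ and $p_i$.
\end{proof}

\paragraph{The first bound.}
Let $\delta$ range over $\{u/2,u/4,\dots\}$, and define
\[
\eps_\delta=u^d\delta^{1-d},\qquad I_\delta(z,\theta)=\mathbb I\{w(z,\theta)>\delta r\},\qquad
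\Phi_\delta(p)=\int_{\bbS}\int_0^2I_\delta(p+t\theta,\theta)\,dt\,d\theta.
\]
Since $w\le ur$, for any $\delta_0>0$ we have
\begin{equation}\label{dyadic}
\Phi\le8\delta_0^2+4\sum_{\delta\ge\delta_0}\delta^2\Phi_\delta.
\end{equation}
Let $b_\delta(\zeta,\theta)$ be the average of $I_\delta(\cdot,\theta)$ over $B(\zeta,L)$. By Theorem~\ref{thm:tubes} with $\sigma=\delta r$, we have $\int b_\delta(\zeta,\theta)\,d\theta\lesssim\eps_\delta$ for every $\zeta$. Integrating over $\zeta\in B(0,4)$ gives
\begin{equation}\label{L1}
\int_{\bbS}\int_{B(0,3)}I_\delta(z,\theta)\,dz\,d\theta\lesssim\eps_\delta,
\end{equation}
and so $\|\Phi_\delta\|_1\lesssim\eps_\delta$. With $\delta_0=u^{d/(d-1)}$, we obtain
\[
\|\Phi\|_1\lesssim\delta_0^2+\sum_{\delta\ge\delta_0}u^d\delta^{3-d}\lesssim\psi(u).
\]
Together with Lemma~\ref{lem:path}, this proves \eqref{graph1}.

\paragraph{The second bound.}
We now have to show that the empty tubes cannot all point toward a small set of points $p$.

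\begin{lem}\label{lem:L2}
Let $\eps,\eta\in(0,1]$, and let $b:\bbR^d\times\bbS\to[0,1]$ be measurable. Suppose that $\int b(\zeta,\theta)\,d\theta\lesssim\eps$ for every $\zeta$. If $d\ge3$, suppose also that the integral of $b(\zeta,\cdot)$ over any cap of radius $s$ is $O(\eps s^{d-2}(s+\eta))$. For $0<t\le4$, set
\[
R_tb(p)=\frac1t\int_0^t\int_{\bbS}b(p+s\theta,\theta)\,d\theta\,ds.
\]
Then $\|R_tb\|_2^2\lesssim\eps^2J$, where $J=1+\log(1/\eps)$ if $d=2$, and $J=1+\eta\log(1/\eps)$ if $d\ge3$.
\end{lem}

\begin{proof}
We may set $b(\zeta,\cdot)=0$ for $|\zeta|>5$ and integrate over all $p\in\bbR^d$. Expanding the square gives
\begin{equation}\label{square}
\|R_tb\|_2^2\le\frac1{t^2}\iiint b(\zeta,\theta)\int_0^t\!\!\int_0^tb(\zeta+s'\theta'-s\theta,\theta')\,ds\,ds'\,d\zeta\,d\theta\,d\theta'.
\end{equation}
The vector $y=s'\theta'-s\theta$ lies in the plane $\Pi$ spanned by $\theta$ and $\theta'$. It satisfies $|y|\le2t$ and $|y\wedge\theta|\le t|\theta\wedge\theta'|$, and the area element is $dy=|\theta\wedge\theta'|\,ds\,ds'$.

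Suppose that $d=2$. The pairs with $|\theta\wedge\theta'|\le\eps$ contribute $O(\eps^2)$, as we see by bounding the second factor $b$ by~1. For the other pairs, we change variables to $y$ and use $|\theta\wedge\theta'|^{-1}\le\min(1/\eps,\,t/|y\wedge\theta|)$. We then integrate in $\theta'$, $y$, $\theta$ and $\zeta$, in this order. The resulting factors are $O(\eps)$, $O(t^2J)$, $O(\eps)$ and $O(1)$.

Suppose that $d\ge3$. Two independent uniform directions span a uniformly distributed plane, and their angle has density proportional to $\sin^{d-2}$. In other words,
\[
d\theta\,d\theta'=c_d\,|\theta\wedge\theta'|^{d-2}\,d_\Pi\theta\,d_\Pi\theta'\,d\Pi,
\]
where $d_\Pi\theta$ is the uniform measure on the circle $\bbS\cap\Pi$. Let $b^\Pi(\zeta)=\int b(\zeta,\theta)\,d_\Pi\theta$. Since $|\theta\wedge\theta'|^{d-3}\le1$, the right-hand side of \eqref{square} is at most a constant times
\begin{align*}
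\frac1{t^2}\int\!\!\int_{\Pi\cap B(0,2t)}\int b^\Pi(\zeta)\,b^\Pi(\zeta+y)\,d\zeta\,dy\,d\Pi
&\lesssim\iint b^\Pi(\zeta)^2\,d\zeta\,d\Pi\\
&=\frac1{c_d}\iiint\frac{b(\zeta,\theta)\,b(\zeta,\theta')}{|\theta\wedge\theta'|^{d-2}}\,d\theta'\,d\theta\,d\zeta,
\end{align*}
by the Cauchy--Schwarz inequality in $\zeta$. The set $\{\theta':|\theta\wedge\theta'|\le s\}$ lies in two caps of radius $2s$. The integral in $\theta'$ is therefore at most
\[
C\sum_{s=1,\frac12,\frac14,\dots}\min\big(s,\ \eps(s+\eta)\big)\lesssim\eps J,
\]
where we use the first term of the minimum for $s\le\eps$ and the second for $s>\eps$. The remaining integrals give a factor $O(\eps)$.
\end{proof}

We use \eqref{dyadic} with $\delta_0=\max(r,u^{d/(d-1)})$. Fix $\delta\ge\delta_0$, and write $\eps=\eps_\delta$, which lies in $[u,1]$. Let $J_\delta$ be the quantity $J$ of Lemma~\ref{lem:L2} for this $\eps$ and $\eta=\delta/u$. Decompose $\Phi_\delta=\sum_t\Phi_{\delta,t}$ over $t\in\{2,1,\frac12,\dots\}$, where
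\[
\Phi_{\delta,t}(p)=\int_{t/2}^t\int_{\bbS}I_\delta(p+s\theta,\theta)\,d\theta\,ds.
\]
We have $\Phi_{\delta,t}\le t$, and $\|\Phi_{\delta,t}\|_1\lesssim t\eps$ by \eqref{L1}. Hence
\begin{equation}\label{near}
\|\Phi_{\delta,t}\|_2\lesssim t\,\eps^{1/2}.
\end{equation}
With $t_\delta=r/\delta$, we claim that also
\begin{equation}\label{far}
\|\Phi_{\delta,t}\|_2\lesssim t\,(1+t_\delta/t)^{d-1}\,\eps J_\delta^{1/2},\qquad\text{if }t\ge r.
\end{equation}

To prove this, fix $p$ and write $\theta_z=(z-p)/|z-p|$. The function $w(z,\cdot)$ is $L$-Lipschitz. So $I_\delta(z,\theta_z)=1$ implies that $I_{\delta/2}(z,\theta')=1$ whenever $|\theta'-\theta_z|\le\delta$, and therefore
\[
\Phi_{\delta,t}(p)\lesssim(t\delta)^{1-d}\int_{t/2\le|z-p|\le t}\ \int_{|\theta'-\theta_z|\le\delta}I_{\delta/2}(z,\theta')\,d\theta'\,dz.
\]
If $z$ is in this shell and $|\zeta-z|\le L$, then $|\zeta-p|\le2t$ and $|\theta_\zeta-\theta_z|\le4L/t\le r/t$. We may thus enlarge the inner domain to the cap of radius $\delta'=\delta+r/t$ about $\theta_\zeta$. Averaging over $\zeta\in B(z,L)$ and exchanging the integrals, we get
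\[
\Phi_{\delta,t}(p)\lesssim(t\delta)^{1-d}\int_{|\zeta-p|\le2t}\ \int_{|\theta'-\theta_\zeta|\le\delta'}b_{\delta/2}(\zeta,\theta')\,d\theta'\,d\zeta
\lesssim t\,(\delta'/\delta)^{d-1}R_{2t}b(p),
\]
where $b(\zeta,\theta)$ is the average of $b_{\delta/2}(\zeta,\cdot)$ over the cap of radius $\delta'$ about $\theta$.

By Theorem~\ref{thm:tubes}, $b_{\delta/2}$ satisfies the hypotheses of Lemma~\ref{lem:L2}. So does $b$, because the operators that average over caps of two given radii commute. (The kernel of their product is the normalized measure of an intersection of two caps, which is unchanged when the centers are swapped.) Since $\delta'/\delta=1+t_\delta/t$, the lemma yields \eqref{far}.

Let $\alpha=1/(4d)$ and $t_*=t_\delta\eps^\alpha$. Then $t_*\ge r$, because $\eps^\alpha\ge u\ge\delta$. We use \eqref{near} for $t<t_*$, and \eqref{far} in the ranges $t_*\le t\le t_\delta$ and $t>t_\delta$. This gives
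\[
\|\Phi_\delta\|_2\lesssim t_\delta\eps^{1/2+\alpha}+t_\delta\eps^{3/4}J_\delta^{1/2}+\eps J_\delta^{1/2}
\lesssim t_\delta\eps^{1/2+\alpha}+\eps J_\delta^{1/2}.
\]
Now $\delta^2t_\delta\eps^{1/2+\alpha}=(r\eps^\alpha)(\delta\eps^{1/2})\le r^2\eps^{2\alpha}+\delta^2\eps$. The numbers $\eps_\delta\le1$ form a geometric sequence, so
\[
\|\Phi\|_2\lesssim\delta_0^2+r^2+\sum_{\delta\ge\delta_0}\delta^2\eps_\delta J_\delta^{1/2}.
\]
Up to a constant, the summand is at most
\[
\begin{cases}
u^2\delta\sqrt{\log(1/u)},&d=2,\\
u^3\big(1+\sqrt{(\delta/u)\log(1/u)}\big),&d=3,\\
u^{2d/(d-1)}\,\eps_\delta^{(d-3)/(d-1)}\sqrt{1+\log(1/\eps_\delta)},&d\ge4.
\end{cases}
\]
In each case the sum is $O(\psi^*(u))$. Since $u^2r\le u^4+r^2$, Lemma~\ref{lem:path} gives \eqref{graph2}.\qed

\subsection{Proof of Theorem~\ref{thm:cs}}\label{sec:proof-cs}
Let $Y$ have rows $y_i-\bar y$. Its smallest singular value is $\nu=\sqrt n\,\omega$, and $\|Y\|=\sqrt n\,\rho$. Classical scaling diagonalizes $A=YY^\top+\Xi$, where $\Xi=-\frac12HEH$. In Frobenius norm,
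\[
\|\Xi\|_F\le\nu^2/6,\qquad \|\Xi Y\|_F=\tfrac12n^{3/2}\,\res.
\]

Let $P$ be the orthogonal projection onto the column space of $Y$, and let $A_0=YY^\top+(I-P)\Xi(I-P)$. Let $f(x)=0$ for $x\le\nu^2/4$ and $f(x)=x$ for $x\ge3\nu^2/4$, with $f$ affine in between. Then $f(A_0)=YY^\top$, and $f(A)=ZZ^\top$ by Weyl's inequality. The function $f$ is $\frac32$-Lipschitz. By writing $f(A)-f(A_0)$ and $A-A_0$ in an eigenbasis of $A$ on the left and of $A_0$ on the right, we see that
\[
\|ZZ^\top-YY^\top\|_F\le\tfrac32\|A-A_0\|_F=\tfrac32\|\Xi P+P\Xi(I-P)\|_F\le3\|\Xi P\|_F.
\]
The right-hand side is at most $\nu^2/2$, and also at most $3\|\Xi Y\|_F/\nu$. By \cite[Thm.~1]{AJP}, the condition $\|ZZ^\top-YY^\top\|_F\le\nu^2/2$ implies that
\[
\min_{Q\in\cO}\|Z-YQ\|_F\le(1+\sqrt2)\,\nu^{-1}\|ZZ^\top-YY^\top\|_F.
\]
The upper bound follows, since $\frac32(1+\sqrt2)<4$.

For the lower bound, note that $AZ=ZZ^\top Z$. This identity is preserved when $Z$ is multiplied on the right by an orthogonal matrix, so we may assume that $\|Z-Y\|_F=\sqrt n\,\err$. It gives
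\[
\Xi Y=\Xi(Y-Z)+(ZZ^\top-YY^\top)Z.
\]
Since $\|\Xi\|\le\frac16\|Y\|^2$ and $\|Z\|^2\le\frac76\|Y\|^2$, we conclude that
\[
\|\Xi Y\|_F\le\big(\|\Xi\|+(\|Y\|+\|Z\|)\|Z\|\big)\|Z-Y\|_F\le3\|Y\|^2\|Z-Y\|_F,
\]
which is the stated lower bound.\qed

\subsection{Proof of the lower bounds in Theorem~\ref{thm:isomap}}\label{sec:proof-lower}
Let $\cD=\bbB$ and $h=a/(2\sqrt d)$, and take the sample to be the grid $h\bbZ^d\cap\bbB$. It is centered, has covering radius at most $a/2$, and satisfies \eqref{clump}. We take $\varphi$ to be either the identity (the \emph{flat} case) or the bending map used in the experiments of \cite{AJP},
\[
\varphi(t)=\big(R\sin(t_1/R),\,t_2,\dots,t_d,\,R-R\cos(t_1/R)\big),\qquad R=3\max(\tau,1)
\]
(the \emph{bent} case). In both cases, the chord length $\ell(v)=|\varphi(y+v)-\varphi(y)|$ does not depend on $y$. In the bent case,
\[
\ell(v)^2=4R^2\sin^2(v_1/2R)+v_2^2+\dots+v_d^2,
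\]
so that $\frac2\pi|v|\le\ell(v)\le|v|$ for $|v|\le2$.

A closed set has reach at least $\tau$ if, for any two of its points $x,x'$, the vector $x'-x$ is within $|x'-x|^2/(2\tau)$ of the tangent cone at $x$ \cite[Thm.~4.18]{Fed}. This holds for $\varphi(\bbB)$, since $|\varphi(y+v)-\varphi(y)-d\varphi_y(v)|\le|v|^2/(2R)\le\ell(v)^2/(2\tau)$.

The possible steps in the graph form the set $V=\{v\in h\bbZ^d:0<|v|\le2,\ \ell(v)\le r\}$. Define a norm $N$ and its deviation from the Euclidean norm by
\[
N(x)=\min\Big\{\sum_{v\in V}\lambda_v\ell(v):\ \lambda_v\ge0,\ \sum_{v\in V}\lambda_vv=x\Big\},\qquad
\Delta(x)=N(x)^2-|x|^2,
\]
and let $\bar\Delta=\int_{\bbS}\Delta(\theta)\,d\theta$. By definition, $\gamma_{ij}\ge N(y_j-y_i)$.

\begin{lem}\label{lem:grid}
In both cases, the following hold.
\begin{enumerate}
\item[(a)] On $B(0,3)$, the function $\Delta$ is $O(\xi)$ and has Lipschitz constant $O(\sqrt\xi)$.
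\item[(b)] If $y_i$ and $y_j$ are at distance at least $Cr$ from $\partial\bbB$, they are joined by a path of length at most $N(y_j-y_i)+C\xi r$ that stays within $Cr$ of the segment $[y_i,y_j]$.
\item[(c)] $\err\ge c|\bar\Delta|-C\xi r$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Every $v\in V$ has $|v|\le2r$ and $\ell(v)\ge(1-Cr^2)|v|$, so $N(x)\ge(1-Cr^2)|x|$. By \eqref{known}, applied to the flat grid in a large ball, every $x\in h\bbZ^d$ is a sum of steps in $V$ of total Euclidean length at most $(1+c_1u^2)|x|$. By homogeneity and continuity, $N(x)\le(1+c_1u^2)|x|$ for all $x$. At a point $\theta\in\bbS$ where $N$ is differentiable, we thus have $|\nabla N(\theta)|\le1+C\xi$ and $\langle\nabla N(\theta),\theta\rangle=N(\theta)\ge1-C\xi$. Hence $|\nabla N(\theta)-\theta|\lesssim\sqrt\xi$, and (a) follows.

(b) The linear program defining $N(y_j-y_i)$ has an optimal solution with at most $d$ terms, say $y_j-y_i=\sum_{k\le d}\lambda_kv_k$. As $t$ goes from 0 to 1, the points $y_i+\sum_k\lfloor t\lambda_k\rfloor v_k$ trace a path within $2dr$ of the segment, simultaneous jumps being made one at a time. What remains is the lattice vector $x=\sum_k(\lambda_k-\lfloor\lambda_k\rfloor)v_k$, which has length $O(r)$. As in (a), it is covered by steps of total Euclidean length at most
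\[
(1+c_1u^2)|x|\le N(x)+C\xi r\le\sum_k(\lambda_k-\lfloor\lambda_k\rfloor)\ell(v_k)+C\xi r.
\]

(c) By (b), $E_{ij}=\Delta(y_j-y_i)+O(\xi r)$, except for a fraction $O(r)$ of the pairs. For those pairs, $E_{ij}$ and $\Delta(y_j-y_i)$ are both $O(\xi)$. By (a), replacing averages over the grid with integrals costs $O(a\sqrt\xi)=O(\xi r)$. So, with $X,X'$ independent and uniform in $\bbB$,
\[
\frac1n\sum_i\langle F_i-\bar F,y_i\rangle=\frac1{n^2}\sum_{i,j}E_{ij}\langle y_i,y_j\rangle
=\mathbb E\big[\Delta(X-X')\langle X,X'\rangle\big]+O(\xi r).
\]
By rotation invariance, the expectation equals
\[
\bar\Delta\,\mathbb E\big[|X-X'|^2\langle X,X'\rangle\big]=-2\bar\Delta\,\mathbb E\big[\langle X,X'\rangle^2\big].
\]
Since $|\frac1n\sum_i\langle F_i-\bar F,y_i\rangle|\le\res$, we conclude with \eqref{err-res}.
\end{proof}

\begin{lem}\label{lem:mean}
In the flat case, $\bar\Delta\asymp\psi(u)$. In the bent case, $\bar\Delta\le C\psi(u)-cr^2$.
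\end{lem}

\begin{proof}
In the flat case, $\Delta\ge0$, and $\Delta$ depends only on $U=r/h\asymp1/u$. Since $\gamma_{ij}\ge N(y_j-y_i)$, letting $r\to0$ with $u$ fixed in \eqref{graph1} gives $\bar\Delta\lesssim\psi(u)$.

For the lower bound, let $\alpha(\theta)$ be the distance from $\theta$ to $\{v/|v|:v\in V\}$. Every step satisfies $\langle v,\theta\rangle\le(1-\alpha(\theta)^2/2)|v|$, which implies that $\Delta(\theta)\ge\alpha(\theta)^2$. Since $V$ has $O(U^d)$ elements, $\alpha\gtrsim U^{-d/(d-1)}$ on half of the sphere. This settles the case $d\ge4$.

For $d\le3$ we use the gaps between lattice hyperplanes, as in \cite{BGW,GW}. For $m\in\bbZ^d\setminus\{0\}$, let
\begin{equation}\label{slab}
S_m=\Big\{\theta\in\bbS:\ \frac1{4U}\le\langle m,\theta\rangle\le\frac1{2U}\Big\}.
\end{equation}
For $v\in V$, the number $\langle m,v\rangle/|v|$ is either zero or at least $1/U$ in absolute value. Hence $\alpha\ge1/(4U|m|)$ on $S_m$. When $d=2$, the choice $m=(1,0)$ gives $\bar\Delta\gtrsim U^{-3}$.

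Let $d=3$ and $1\le M\le\sqrt U$. Consider the primitive vectors $m$ with $|m|\le M$, taking one from each pair $\pm m$. Their number is of order $M^3$. Let $n_M(\theta)$ count those for which $\theta\in S_m$. The measure of $S_m$ is $1/(8U|m|)$, so $\int n_M\asymp M^2/U$.

For two distinct such vectors, $|m\wedge m'|\ge1$. The projection of $S_m\cap S_{m'}$ onto their span lies in a parallelogram of area at most $1/(U^2|m\wedge m'|)$. This parallelogram is within $M/U\le1/2$ of the origin, where the projection of $d\theta$ has a bounded density. So $S_m\cap S_{m'}$ has measure $O(1/(U^2|m\wedge m'|))$. Moreover, $|m\wedge m'|=|m|\dist(m',\bbR m)$, and for $t\ge1$ there are $O(Mt^2)$ vectors $m'$ within distance $t$ of the line $\bbR m$. Therefore
\[
\sum_{m'\ne m}\frac1{|m\wedge m'|}\lesssim M+\frac{M^2}{|m|},
\qquad\text{and so}\qquad
\int n_M^2\lesssim\frac{M^2}U+\frac{M^4}{U^2}\lesssim\frac{M^2}U.
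\]
By the Cauchy--Schwarz inequality, the set $\{n_M>0\}$ has measure $\gtrsim M^2/U$. On this set, $\alpha\ge1/(4UM)$. Summing over the powers of two $M\le\sqrt U$, we obtain
\[
\int\alpha^2\gtrsim\sum_M(UM)^{-2}\,M^2/U\gtrsim U^{-3}\log U.
\]

We turn to the bent case, and write $N_0$ for the norm of the flat case. Let $\theta=\sum_v\lambda_vv$ be an optimal decomposition for $N_0(\theta)$. By replacing each $v$ with an integer multiple, we may assume that $r/2\le|v|\le r$. These steps are also available in the bent case, where
\[
\ell(v)\le|v|\big(1-cr^2(v_1/|v|)^4\big).
\]
The weights $\lambda_v|v|/N_0(\theta)$ sum to 1, and the corresponding mean of $v_1/|v|$ is $\theta_1/N_0(\theta)$. By Jensen's inequality, $N(\theta)\le N_0(\theta)(1-cr^2\theta_1^4)$. Squaring and integrating gives the claim.
\end{proof}

By Lemmas~\ref{lem:grid} and~\ref{lem:mean}, the error is at least $c\psi(u)-C\xi r$ on the flat grid, and at least $cr^2-C\psi(u)-C\xi r$ on the bent grid. A suitable convex combination shows that one of the two errors is at least $c(r^2+\psi(u))-C\xi r$. Since $u^2r\le\sqrt u\,(u^3+r^2)$, we have
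\begin{equation}\label{small}
\xi r\le(r+\sqrt u)\big(r^2+\psi(u)\big).
\end{equation}
For $c_*$ small enough, one of the two grids thus has error $\gtrsim r^2+\psi(u)$. This completes the proof when $d\ge3$.

When $d=2$, we need one more example. In it, the empty channels all point toward the origin.

\begin{lem}\label{lem:plane}
Let $d=2$, $\cD=\bbB$, and let $\varphi$ be the identity. There is a sample satisfying \eqref{cover} and \eqref{clump} for which
\[
\err\ge cu^3\sqrt{\log(1/u)}-C(u^3+\xi r).
\]
\end{lem}

\begin{proof}
Let $\Omega=[\frac12,\frac34]\times[-\frac18,\frac18]$. Move each grid point of $\Omega$ vertically to a nearest point $(p_1,p_2)$ with $p_2/p_1\in h\bbZ$, and leave the rest of the grid in place. Points move by at most $h/2$, so \eqref{cover} and \eqref{clump} hold. The first coordinate of $\bar y$ is still zero, and $E_{ij}\ge0$ for all $i,j$.

Set $\beta=h/(16r)\asymp u$. Consider an edge from $p$ to $q$ with both endpoints in $\Omega$, and let $v=(q-p)/|q-p|$. Since $p\wedge q=p_1q_1(q_2/q_1-p_2/p_1)$, we have
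\begin{equation}\label{gap}
p\wedge v=0\qquad\text{or}\qquad|p\wedge v|\ge4\beta.
\end{equation}

Call a pair $(i,j)$ \emph{bad} if $|y_i|\le0.01$, if $y_j\in[0.8,0.9]\times[-0.05,0.05]$, and if the direction $\theta$ of $y_j-y_i$ satisfies $2\beta\le|y_i\wedge\theta|\le3\beta$. We claim that $E_{ij}\gtrsim u^2$ for every bad pair.

Take a shortest path from $y_i$ to $y_j$. If one of its vertices is at distance at least $\beta/2$ from the line through $y_i$ and $y_j$, then $\gamma_{ij}^2\ge g_{ij}^2+\beta^2$, and the claim holds. Otherwise, all its vertices with first coordinate in $[\frac12,\frac34]$ belong to $\Omega$. The edges with both endpoints in $\Omega$ then have total length at least $\frac14-2r\ge\frac18$. For such an edge, $\frac32\beta\le|p\wedge\theta|\le\frac72\beta$, so \eqref{gap} gives $|v-\theta|\ge\beta/2$. Hence
\[
|q-p|-\langle q-p,\theta\rangle\ge|q-p|\,\beta^2/8.
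\]
The left-hand side is nonnegative for every edge, and its sum along the path is $\gamma_{ij}-g_{ij}$. So $\gamma_{ij}-g_{ij}\ge\beta^2/64$, which proves the claim.

Let $\mathcal I$ be the set of $i$ such that $400\beta\le|y_i|\le0.01$ and $y_i$ makes an angle at most $0.01$ with the positive first axis. Fix $i\in\mathcal I$. The directions $\theta$ with $2\beta\le y_i\wedge\theta\le3\beta$ and $\langle y_i,\theta\rangle>0$ form an arc of length at least $\beta/|y_i|$, within an angle $0.02$ of that axis. Every sample point $y_j=y_i+s\theta$ with $\theta$ in this arc and $0.82\le s\le0.88$ forms a bad pair with $y_i$. The region so described has width at least $c\beta\asymp a/r$, which is much larger than $a$. By \eqref{cover} and $n\asymp a^{-2}$, it holds a fraction $\gtrsim u/|y_i|$ of the sample.

We now bound the first coordinate $F_{i,1}$ of $F_i$ from below. The bad pairs contribute at least $cu^3/|y_i|$. The other points $y_j$ with nonnegative first coordinate contribute nonnegative amounts. If $y_j$ has a negative first coordinate and is not within $Cr$ of $\partial\bbB$, the path of Lemma~\ref{lem:grid}(b) avoids $\Omega$, so that $E_{ij}\le\Delta(y_j-y_i)+C\xi r$. As in the proof of Lemma~\ref{lem:grid}(c), the points with a negative first coordinate thus contribute at least
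\[
-C\int_{\bbB}\Delta(y-y_i)\,dy-C\xi r\ge-C(\bar\Delta+\xi r)\ge-C(u^3+\xi r),
\]
where the last step uses Lemma~\ref{lem:mean}. Also, $|\bar F|\lesssim u^3+\xi r$ by \eqref{graph1}. Altogether,
\[
|F_i-\bar F|\ge cu^3/|y_i|-C(u^3+\xi r),\qquad\forall i\in\mathcal I.
\]
Finally, $\frac1n\sum_{i\in\mathcal I}|y_i|^{-2}\gtrsim\log(1/u)$. The lemma follows from the triangle inequality in $\ell^2(\mathcal I)$ and \eqref{err-res}.
\end{proof}

When $d=2$, Lemma~\ref{lem:plane} and \eqref{small} give $\psi^*(u)\lesssim\mathsf W(a,r)+r^2+\psi(u)$. We have already shown that $r^2+\psi(u)\lesssim\mathsf W(a,r)$. Hence $\mathsf W(a,r)\gtrsim r^2+\psi^*(u)$.\qed

\end{document}
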